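# A short proof of Laplace's method and of the BIC expansion for least absolute value regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Bardet's Laplace formula for least absolute value regression. As in his paper, the regressors are i.i.d., square integrable and independent of the noise, which is a symmetric strongly mixing or linear process with short memory and a smooth positive density at zero. The proof combines one convexity inequality with one variance bound. It uses no uniform convergence, no limit theorem for the estimator and no central limit theorem. It also corrects the statement: the random factor of the original formula must be replaced by 1. The BIC expansion follows with an $o_P(1)$ remainder.

*Keywords:* Laplace's method; BIC criterion; Least absolute value regression; Convexity; Weak dependence

## 1 Introduction

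Consider a sample described by a model with log-likelihood $\ell_n(\theta)$, $\theta\in\mathbb R^d$. Schwarz [10] proposed to rank such models by their integrated likelihoods. When $\ell_n$ is smooth, Laplace's method gives, under regularity conditions (see [5]),

$$-2\log\int e^{\ell_n(\theta)}\,d\theta=-2\max_\theta\ell_n(\theta)+d\log n+O_P(1), \tag{1.1}$$

and the two leading terms form the BIC criterion.

In a regression with Laplace errors, $\ell_n$ is piecewise linear in $\theta$ and Taylor's formula is of no use. Bardet [1] studied this case, also for dependent errors. His main result (Proposition 1 of [1]) is a Laplace formula for the sum of absolute residuals, from which he derives the BIC expansion (Proposition 2 of [1]). He first treats the median, splits the integral into a centre and tails, and imports from Phillips [8] and Wu [11] both a central limit theorem for the signs and the asymptotic normality of the estimator.

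The simplest other route we know is the convexity method of Pollard [9]. Hjort and Pollard [4, proof of Theorem 4.2] apply it to likelihood integrals for i.i.d. data in three steps: pointwise convergence is made uniform on compact sets, the minimiser is located, and dominated convergence in probability is applied. Brunel [2, Theorem 2], also for i.i.d. data, centres at the score, uses uniform convergence on compact sets and then splits the integral. Nava and Sigrist [7, Theorems 2.1 and 2.2] obtain Laplace formulas for quantile regression, taking as assumptions a locally uniform expansion, the asymptotic linearity of the mode and a separation condition.

The purpose of this note is to do without these steps. We measure the distance from the criterion to a quadratic function in a weighted $L^1$ norm. Fubini's theorem bounds this distance from pointwise moments, and a random translation only multiplies it by a tight factor. A single convexity inequality then shows that it controls both the minimum and the integral (Lemma 2). Dependence enters only through the covariances of indicators, so mixing and linear noises are handled together.

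Several ingredients are borrowed. Extrapolating along a ray to get a linear lower bound comes from [9] and [4]. Bounding a convex function by its local averages is classical [3, Section 6.3]. Identity (4.3) is Knight's [6], and the martingale projections of Section 4.1 are used as in [11]. The simplification comes from merging the first two ideas in Lemma 2, a statement we have not found elsewhere. Beyond this, only textbook measure theory and probability are used.

The statements of [1] need two corrections. The factor $e^{-B_n}$ in its Laplace formula must be deleted (Remark 1), and with an unknown scale the coefficient of $\log n$ is $p+2$ rather than $p+1$ (Remark 2). We prove the corrected statements for the whole class of noises considered there.

Section 2 states the Laplace formula and Section 3 the BIC expansion. The proofs are in Section 4.

## 2 A Laplace formula for least absolute deviations

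### 2.1 Notation and assumptions

We write $\|\cdot\|$ for the Euclidean norm, and $U_n\overset{P}{\sim}V_n$ when $U_n/V_n\to1$ in probability. The noise $(\varepsilon_i)$ is strictly stationary, $F$ is the distribution function of $\varepsilon_0$, and $f=F'(0)$. Here is the class of [1]. The condition $f>0$ is implicit there, since the formulas divide by $f$.

**Class WDSN.** *The variable $\varepsilon_0$ is symmetric and integrable, $F$ is $\mathcal C^2$ near $0$ with $f>0$, and one of the following holds:*

1. *$(\varepsilon_i)$ is strongly mixing, with coefficients satisfying $\sum_k\alpha_k<\infty$;*
2. *$\varepsilon_i=\sum_{j\ge0}a_j\xi_{i-j}$, where $(\xi_i)_{i\in\mathbb Z}$ is i.i.d. and $\sum_j|a_j|^{1/2}<\infty$.*

The Laplace formula needs less, and in particular neither symmetry nor moments of the noise.

**Class SIC** (Summable Indicator Covariances). *We have $F(0)=1/2$, $F$ is differentiable at $0$ with $f>0$, and for some $r>0$,*

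$$\sum_{k\ge1}\gamma_k<\infty,\qquad\text{where}\quad\gamma_k=\sup_{|s|,|t|\le r}\big|\operatorname{Cov}(\mathbf 1_{\varepsilon_0\le s},\mathbf 1_{\varepsilon_k\le t})\big|.$$

**Lemma 1.** *Every noise in Class WDSN is ergodic and belongs to Class SIC.*

### 2.2 Laplace's method for a convex function

The key lemma is deterministic. For $h:\mathbb R^d\to\mathbb R$, set

$$D(h)=\int_{\mathbb R^d}\big|h(v)-\|v\|^2\big|\,e^{-\|v\|/2}\,dv .$$

**Lemma 2.** *There is a constant $C$, depending only on $d$, such that if $h$ is convex and $\eta:=C\,D(h)^{2/(d+2)}\le1/4$, then*

$$|\inf h|\le8\eta\qquad\text{and}\qquad\Big|\int_{\mathbb R^d}e^{-h(v)}\,dv-\pi^{d/2}\Big|\le e^3D(h).$$

### 2.3 Laplace's method for least absolute value regression

Let $d=p+1$. Let $(X_i)$ be i.i.d. vectors of $\mathbb R^d$, independent of $(\varepsilon_i)$, with $\Gamma=E(X_0X_0')$ finite and positive definite. The first coordinate of $X_i$ may equal $1$, as in [1], but this plays no role. The model is

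$$Y_i=X_i'\theta^*+\varepsilon_i. \tag{2.1}$$

Let $S_n(\theta)=\sum_{i=1}^n|Y_i-X_i'\theta|$, let $\hat\theta$ be any minimiser, and put $\hat S_n=S_n(\hat\theta)$. Define $W_n$ and $R_n$ by

$$W_n=\frac1{\sqrt n}\sum_{i=1}^n\Big(\frac12-\mathbf 1_{\varepsilon_i\le0}\Big)X_i,\qquad S_n\Big(\theta^*+\frac u{\sqrt n}\Big)-S_n(\theta^*)=-2W_n'u+R_n(u). \tag{2.2}$$

**Lemma 3.** *In model (2.1) with noise in Class SIC, $\sup_nE\|W_n\|^2<\infty$ and*

$$E\int_{\mathbb R^d}\big|R_n(u)-f\,u'\Gamma u\big|\,e^{-\|u\|/2}\,du\longrightarrow0 .$$

Lemmas 2 and 3 give the main result.

**Proposition 1.** *In model (2.1) with noise in Class SIC, and in particular in Class WDSN, for every $\lambda>0$,*

$$\int_{\mathbb R^{p+1}}e^{-\lambda S_n(\theta)}\,d\theta\ \overset{P}{\sim}\ e^{-\lambda S_n(\hat\theta)}\Big(\frac{\pi}{n\lambda f}\Big)^{\frac{p+1}2}\det(\Gamma)^{-1/2}. \tag{2.3}$$

*Moreover,*

$$B_n:=S_n(\theta^*)-\hat S_n=f^{-1}\,W_n'\Gamma^{-1}W_n+o_P(1)=O_P(1). \tag{2.4}$$

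The median is the case $p=0$, $X_i=1$.

**Remark 1.** Proposition 1 of [1] is (2.3) for $\lambda=1$, with an extra factor $e^{-B_n}$ on the right. Read as asserting that some $O_P(1)$ sequence makes the formula true, it follows from (2.3) with the zero sequence.

With the particular sequence (4.16) of [1], which is the $B_n$ of (2.4), the formula is false. Indeed, (2.3) would force $B_n\to0$ in probability, whereas for i.i.d. noise (2.4) and the central limit theorem give $4fB_n\Rightarrow\chi^2_{p+1}$. The discrepancy arises in Lemma 1 and equation (4.15) of [1], where a pointwise law of large numbers is used at scale $n^{-1/2}$. This loses a factor $e^{B_n}$, which cancels $e^{-B_n}$.

## 3 BIC for least absolute deviations

The Laplace log-likelihood of model (2.1), a quasi-log-likelihood if the noise is not i.i.d. Laplace, is

$$\ell_n(\theta,\lambda)=n\log(\lambda/2)-\lambda S_n(\theta).$$

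For a fixed $\lambda$, taking logarithms in (2.3) gives (1.1) with an explicit constant:

$$-2\log\int e^{\ell_n(\theta,\lambda)}d\theta=-2\ell_n(\hat\theta,\lambda)+(p+1)\log n+\log\det\Gamma+(p+1)\log\frac{\lambda f}\pi+o_P(1).$$

When $\lambda$ is unknown, $\ell_n$ is maximal at $(\hat\theta,\hat\lambda)$ with $\hat\lambda=n/\hat S_n$. Following [1], set

$$\widehat{BIC}=-2\log\int_0^\infty\!\!\int_{\mathbb R^{p+1}}e^{\ell_n(\theta,\lambda)}\,d\theta\,d\lambda .$$

**Proposition 2.** *In model (2.1), suppose that the noise belongs to Class SIC and is ergodic and integrable, as is the case in Class WDSN. Put $\lambda^*=1/E|\varepsilon_0|$. Then*

$$\widehat{BIC}=-2\ell_n(\hat\theta,\hat\lambda)+(p+2)\log n+\log\det\Gamma+(p+1)\log\frac{\lambda^*f}\pi-\log\big(2\pi(\lambda^*)^2\big)+o_P(1). \tag{3.1}$$

This is the usual BIC for the $p+2$ parameters $(\theta,\lambda)$.

**Remark 2.** Proposition 2 of [1] is stated with $(p+1)\log n$, although its proof ends with $(p+2)\log n$. If it is read as an expansion up to $O_P(1)$, only $p+2$ is correct. If it is read as a ratio tending to $1$, both of its formulas follow from (3.1) whenever $\lambda^*\neq2e$, because $\ell_n(\hat\theta,\hat\lambda)/n\to\log(\lambda^*/2e)\ne0$.

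For $\lambda^*=2e$, even the ratio version can fail. Let $\mu=1/(2e)$, and let $\zeta_i$ be i.i.d., equal to $0$ with probability $1/2$ and uniform on $[\mu/2,\mu]$ otherwise. Take $\varepsilon_i=\pm(\mu+\zeta_i-\zeta_{i-1})$ with independent fair signs. This noise is $1$-dependent with a constant positive density near $0$, so it is in Class WDSN. By (2.4), $\hat S_n=n\mu+O_P(1)$. Hence $\ell_n(\hat\theta,\hat\lambda)=O_P(1)$ and $\widehat{BIC}/\log n\to p+2$ in probability.

## 4 Proofs

### 4.1 Proof of Lemma 1

Symmetry gives $F(0)=1/2$. Strongly mixing sequences and stationary functions of i.i.d. sequences are ergodic. In the mixing case, $\gamma_k\le\alpha_k$ by definition.

In the linear case, some $a_j$ is nonzero. The summands of an integrable independent sum are integrable, so $E|\xi_0|<\infty$. Choose $M$ with $P(|\xi_0|\le M)\ge1/2$. Since $F$ is Lipschitz near $0$, there are $r,K>0$ such that $P(|\varepsilon_0-s|\le y)\le Ky$ for all $|s|\le r$ and $y\ge0$.

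Fix $k$, $j\ge0$ and $|s|\le r$. Write $\varepsilon_k=U+a_j\xi_{k-j}$, where $U$ is a function of the other innovations. By independence,

$$\tfrac12P(|U-s|\le y)\le P(|\varepsilon_k-s|\le y+|a_j|M)\le K(y+|a_j|M).$$

Conditioning on $\xi_{k-j}$ and taking $y=|a_j\xi_{k-j}|$, we get, with $K'=2K(E|\xi_0|+M)$,

$$E(\mathbf 1_{\varepsilon_k\le s}-\mathbf 1_{U\le s})^2\le P(|U-s|\le|a_j\xi_{k-j}|)\le K'|a_j|.$$

Let $\mathcal F_m=\sigma(\xi_l,\,l\le m)$ and $\Pi_m=E(\cdot\mid\mathcal F_m)-E(\cdot\mid\mathcal F_{m-1})$. The $\Pi_m$ are mutually orthogonal projections of $L^2$, and $\Pi_{k-j}\mathbf 1_{U\le s}=0$. Therefore $E(\Pi_{k-j}\mathbf 1_{\varepsilon_k\le s})^2\le K'|a_j|$. By backward martingale convergence and the zero-one law, $\mathbf 1_{\varepsilon_k\le s}-F(s)=\sum_{m\le k}\Pi_m\mathbf 1_{\varepsilon_k\le s}$ in $L^2$. Orthogonality and the Cauchy–Schwarz inequality now give

$$\gamma_k\le K'\sum_{j\ge0}|a_j|^{1/2}|a_{j+k}|^{1/2},\qquad\text{so that}\qquad\sum_k\gamma_k\le K'\Big(\sum_j|a_j|^{1/2}\Big)^2<\infty.\qquad\square$$

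### 4.2 Proof of Lemma 2

Take $C=1+2^de/\omega_d$, where $\omega_d$ is the volume of the unit ball. Put $\delta=D(h)^{1/(d+2)}$, so that $\eta=C\delta^2$ and $\delta\le1$. If $\delta=0$, then $h=\|\cdot\|^2$ by continuity. Otherwise, let $Z$ be uniform on the ball of centre $0$ and radius $\delta$.

For $\|x\|\le1$ and $1/2\le t\le1$, the vector $x+tZ$ has density at most $2^d/(\omega_d\delta^d)$. It lies in the ball of radius $2$, on which the integral of $|h-\|\cdot\|^2|$ is at most $e\,\delta^{d+2}$. Since $0\le E\|x+tZ\|^2-\|x\|^2\le\delta^2$, it follows that

$$\big|E\,h(x+tZ)-\|x\|^2\big|\le\eta. \tag{4.1}$$

In particular, $\inf h\le E\,h(Z)\le\eta$.

Now let $v\in\mathbb R^d$ and $s=2+\|v\|$. By convexity,

$$h\Big(\frac vs+\Big(1-\frac1s\Big)Z\Big)\le\frac{h(v)}s+\Big(1-\frac1s\Big)h(Z).$$

Taking expectations and using (4.1) on both sides gives $\|v\|^2/s^2-\eta\le h(v)/s+\eta$, that is,

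$$h(v)\ge(1-2\eta)s+\frac4s-4. \tag{4.2}$$

Both claims follow from (4.2). First, the arithmetic-geometric mean inequality gives $h\ge4\sqrt{1-2\eta}-4\ge-8\eta$. Second, $\eta\le1/4$ gives $h(v)\ge\|v\|/2-3$. As $\|v\|^2$ obeys the same lower bound, the mean value theorem yields

$$\big|e^{-h(v)}-e^{-\|v\|^2}\big|\le e^{3-\|v\|/2}\,\big|h(v)-\|v\|^2\big|,$$

and it remains to integrate. $\square$

### 4.3 Proof of Lemma 3

Expanding the square gives $E\|W_n\|^2\le\frac14E\|X_0\|^2+2\|EX_0\|^2\sum_{k\ge1}\gamma_k$, which proves the first claim.

For real $y$ and $t$,

$$|y-t|-|y|=t\,(2\cdot\mathbf 1_{y\le0}-1)+\rho(y,t),\qquad\rho(y,t)=2\int_0^t(\mathbf 1_{y\le s}-\mathbf 1_{y\le0})\,ds, \tag{4.3}$$

and $0\le\rho(y,t)\le2|t|\mathbf 1_{|y|\le|t|}$. Hence $R_n(u)=\sum_{i=1}^n\rho(\varepsilon_i,t_i)$ with $t_i=X_i'u/\sqrt n$.

Let $g(t)=E\rho(\varepsilon_0,t)=2\int_0^t(F(s)-\frac12)\,ds$. The ratio $g(t)/t^2$ is bounded and tends to $f$ as $t\to0$. So $E|R_n(u)|=nE\,g(t_0)$ is at most a constant times $\|u\|^2$. By Fubini's theorem and dominated convergence, it suffices to prove that $R_n(u)\to f\,u'\Gamma u$ in $L^1$ for each fixed $u$.

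Put $\rho_i=\rho(\varepsilon_i,t_i)\mathbf 1_{|t_i|\le r}$. The variable $nt_0^2=(X_0'u)^2$ is integrable, $t_0\to0$, and $P(\varepsilon_0=0)=0$. Dominated convergence therefore gives

$$E\Big|R_n(u)-\sum_{i=1}^n\rho_i\Big|=nE\big[g(t_0)\mathbf 1_{|t_0|>r}\big]\to0,\qquad nE\rho_0\to f\,u'\Gamma u,\qquad nE\rho_0^2\to0 .$$

It remains to bound the variance of $\sum_i\rho_i$. For $k\ge1$ and $|a|,|b|\le r$, the integral form of $\rho$ gives

$$\big|\operatorname{Cov}\big(\rho(\varepsilon_0,a),\rho(\varepsilon_k,b)\big)\big|\le16\,|ab|\,\gamma_k .$$

Since $t_0$, $t_k$ and the noise are mutually independent, we may integrate this in $(a,b)=(t_0,t_k)$ to obtain $n|\operatorname{Cov}(\rho_0,\rho_k)|\le16\gamma_k\,u'\Gamma u$. Also $|\operatorname{Cov}(\rho_0,\rho_k)|\le E\rho_0^2$. Thus

$$\operatorname{Var}\Big(\sum_{i=1}^n\rho_i\Big)\le nE\rho_0^2+2\sum_{k\ge1}\min\big(nE\rho_0^2,\ 16\gamma_k\,u'\Gamma u\big)\longrightarrow0,$$

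by dominated convergence for series. $\square$

### 4.4 Proof of Proposition 1

Let $A=(\lambda f\Gamma)^{-1/2}$. Replacing $(X_i,\varepsilon_i,\theta)$ by $(\lambda AX_i,\lambda\varepsilon_i,A^{-1}\theta)$ preserves Class SIC, turns $\lambda S_n$ into $S_n$, and contributes the Jacobian $\det A$. We may therefore assume that $\lambda=1$ and that $f\Gamma$ is the identity.

Consider the convex function

$$h_n(v)=S_n\Big(\theta^*+\frac{W_n+v}{\sqrt n}\Big)-S_n(\theta^*)+\|W_n\|^2 .$$

By (2.2), $h_n(v)-\|v\|^2=R_n(W_n+v)-\|W_n+v\|^2$. Substituting $u=W_n+v$ and using Lemma 3,

$$D(h_n)\le e^{\|W_n\|/2}\int\big|R_n(u)-\|u\|^2\big|\,e^{-\|u\|/2}\,du=O_P(1)\,o_P(1).$$

By Lemma 2, $\inf h_n\to0$ and $\int e^{-h_n}\to\pi^{d/2}$ in probability. Then (2.3) and (2.4) follow from the identities

$$\int e^{-(S_n(\theta)-\hat S_n)}\,d\theta=n^{-d/2}\,e^{\inf h_n}\int e^{-h_n(v)}\,dv,\qquad B_n=\|W_n\|^2-\inf h_n.\qquad\square$$

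### 4.5 Proof of Proposition 2

By (2.4) and the ergodic theorem, $\lambda^*\hat S_n/n\to1$ in probability. Put $J_n(\lambda)=\int e^{-\lambda(S_n(\theta)-\hat S_n)}\,d\theta$. We work on the event where $\hat S_n>0$ and $J_n(\lambda^*)<\infty$, whose probability tends to $1$.

The function $J_n$ is nonincreasing. For $0<t\le1$, convexity gives $S_n(\hat\theta+tx)-\hat S_n\le t\,(S_n(\hat\theta+x)-\hat S_n)$, whence $J_n(\lambda)\ge t^dJ_n(t\lambda)$. So $\lambda^dJ_n(\lambda)$ is nondecreasing, and

$$\Big|\frac{J_n(\lambda)}{J_n(\lambda^*)}-1\Big|\le\Big|\Big(\frac{\lambda^*}\lambda\Big)^d-1\Big|\qquad\text{for all }\lambda>0. \tag{4.4}$$

Let $G$ have density $x^ne^{-x}/n!$ on $(0,\infty)$, and let $E_G$ denote integration over $G$ with the data fixed. Then

$$\int_0^\infty\!\!\int e^{\ell_n(\theta,\lambda)}\,d\theta\,d\lambda=\frac{n!}{2^n\hat S_n^{\,n+1}}\;E_G\,J_n(G/\hat S_n).$$

For $k=d$ and $k=2d$, we have $E_G(\lambda^*\hat S_n/G)^k=(\lambda^*\hat S_n)^k(n-k)!/n!\to1$ in probability. Hence (4.4) and the Cauchy–Schwarz inequality give $E_GJ_n(G/\hat S_n)\overset P\sim J_n(\lambda^*)$. Finally, by Stirling's formula and (2.3),

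$$\frac{n!}{2^n\hat S_n^{\,n+1}}\overset P\sim e^{\ell_n(\hat\theta,\hat\lambda)}\,\lambda^*\sqrt{\frac{2\pi}n},\qquad J_n(\lambda^*)\overset P\sim\Big(\frac\pi{n\lambda^*f}\Big)^{d/2}\det(\Gamma)^{-1/2}.$$

Applying $-2\log$ to the product gives (3.1). $\square$
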